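# CERTIFIED NARROW BANDS FOR MINIMUM CUTS AND NON-CONVEX MULTI-LABEL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to compute, from approximate data, a band that is certain to contain the exact global minimizer. In any directed network, $O(\log\rho)$ minimum cost flows produce two cuts that enclose all minimum cuts of all relative perturbations of size $\varepsilon\le 1/4$ of the capacities. Here $\rho$ is the ratio of the total capacity to the smallest one. Each of the two cuts is itself minimum for a perturbation of size $O(\varepsilon\log\rho)$, and this logarithmic loss cannot be avoided. We deduce an exact coarse-to-fine method for anisotropic total variation with arbitrary non-convex data terms. It needs the minima of the data on dyadic label intervals, or only their values if they are Lipschitz. Up to logarithmic factors, and for a fixed Lipschitz constant in the second case, it examines on average $1+b$ intervals per pixel, where $b$ measures how much the mean label varies among near-minimizers. A lower bound matches this up to the same factors. For any data with $M$ labels on a square pixel grid, independent Gaussian noise on the slopes gives $\mathbb E b=O(M^{1-\gamma})$, with $\gamma>0$ depending on the noise level. We also obtain an exact version of multilevel banded graph cuts for Lipschitz boundary weights and bounded region terms.

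**Key words.** narrow band, minimum cut, comparison principle, total variation, multi-label problems.

**AMS subject classifications.** 90C27, 90C35, 68U10, 65K10

## 1. Introduction

The aim of this paper is to construct narrow bands that provably contain the global minimizer and are nearly as thin as the available information permits.

Let $\Omega=\{1,\dots,N\}^2$ and $n=N^2$, with $N,M\ge2$. Consider

$$\mathcal R(u)=\sum_{x\sim y}|u_x-u_y|+\sum_{x\in\Omega}W_x(u_x),\qquad u\in\{0,\dots,M\}^\Omega, \tag{1.1}$$

where the first sum runs over the edges of the grid and the real functions $W_x$ are arbitrary. Ishikawa [9] showed that minimizing $\mathcal R$ is a minimum cut problem with about $nM$ vertices, and Pock et al. [16] gave the continuous counterpart. With the flow algorithm of [6] this takes time $(nM)^{1+o(1)}$ for polynomially bounded integer data.

To avoid paying for the extra dimension, Baeza, Caselles, Gargallo and Papadakis [4] work in a band around the current solution. They prove convergence to a local minimum. In their experiments it is almost global for one initialization and poor for another. Banded graph cuts [14, 10] and sublabel-accurate relaxations [15] also give up exactness, while the exact method of [3] needs storage proportional to $nM$. The methods of [17, 12] refine or enlarge the search region until an optimality test succeeds. They are exact, but we know of no bound on their work that improves on the full problem.

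The difficulty is the following. A coarse problem is the true problem with slightly wrong capacities. Its solution has almost optimal energy, but this says nothing about any given pixel, and one pixel outside the band destroys exactness. Keeping every label used by some near-minimizer does not help: an error $\varepsilon$ per pixel gives a budget $n\varepsilon$, which in a large image moves any single pixel anywhere. The classical pointwise tool is the comparison principle [19, 8]. If only the arcs at the source and the sink are uncertain, two extreme choices of their capacities bound all solutions. In (1.1) this covers errors in the *slopes* of $W_x$. Errors in the *values* of $W_x$, or in a surface metric, affect interior arcs. For these there is no extreme choice, since raising a capacity can push the cut in either direction.

Our main result, Theorem 3.3, says that extreme choices do exist if the uncertainty is enlarged by a logarithmic factor, and that they can be computed quickly. Let $H(\varepsilon)$ be the set of vertices whose side in a minimum cut is not determined by knowing that the capacities lie between $(1-\varepsilon)c$ and $c$. Let $\rho=\sum_ec_e/\min_ec_e$ and $k=\lfloor\log_2\rho\rfloor+1$. If $\varepsilon\le1/4$ and $2k\varepsilon<1$, then $2k$ minimum cost flows give cuts $L\subseteq U$ with

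$$H(\varepsilon)\subseteq U\setminus L\subseteq H(2k\varepsilon). \tag{1.2}$$

No randomness, regularity or stability is assumed.

To describe the consequence for (1.1), let $\mu(u)=\frac1n\sum_xu_x$ and

$$\omega(\theta)=\max\{\mu(u)-\mu(v):\ \mathcal R(u),\mathcal R(v)\le\min\mathcal R+n\theta\},\qquad b=\sup_{\theta\ge1}\frac{\omega(\theta)}{\theta}. \tag{1.3}$$

We call $b\in[0,M]$ the *ambiguity* of the instance. It involves only one scalar statistic of the near-minimizers, yet it governs the cost of finding every label exactly. Given dyadic interval minima of the data, or the values of data with a fixed Lipschitz constant, we find a global minimizer by examining $O(n(1+b)\log n\log M)$ label intervals (Theorem 4.2). The method needs neither an initialization nor the value of $b$. On some instances every algorithm needs $\Omega(nb)$ queries (Proposition 4.3). Independent Gaussian noise on the slopes makes the expected ambiguity polynomially smaller than $M$, whatever the data (Theorem 5.1). The same construction gives an exact form of the multilevel method of [14] for Lipschitz boundary weights and bounded region terms, with no restriction on the topology of the solution (Theorem 6.2).

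Let us mention the origin of the ideas used. Cuts that are minimum for a small perturbation are essentially the fair cuts of Li, Nanongkai, Panigrahi and Saranurak [13], who compute one such cut in an undirected graph. Our problem is to enclose all of them. The case where perturbations leave the solution unchanged is the stability of Bilu and Linial [5], and perturbed labeling problems are studied in [11]. Our halving argument resembles De Giorgi's iteration. Theorem 5.1 is a smoothed analysis in the sense of [18], and its proof adapts the argument of Aizenman and Peled [1], which goes back to [2]. We do not treat the Potts model or isotropic discretizations, and we report no experiments.

The paper is organized as follows. Section 2 introduces approximately minimal cuts. Section 3 constructs the band in a general network and proves that the logarithmic loss is necessary. Section 4 treats (1.1), Section 5 estimates the ambiguity of perturbed data, and Section 6 treats segmentation.

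## 2. Basic properties of cuts with uncertain capacities

A network is a finite directed graph, possibly with parallel arcs, with a source $s$, a sink $t$ and capacities $c_e\in(0,\infty]$. A *cut* is a set of vertices containing $s$ and not $t$. We write $\partial X$ for the set of arcs leaving $X$. Functions on arcs are extended additively to sets of arcs, and we abbreviate $c(\partial X)$ to $c(X)$. We assume that some cut has finite capacity. Recall that $c$ is submodular:

$$c(X\cup Y)+c(X\cap Y)\le c(X)+c(Y).$$

Each arc carries an *uncertainty* $r_e\in[0,\infty)$ with $2r_e\le c_e$.

**DEFINITION 2.1.** A random cut $G$ is *$r$-minimal* if, for every cut $V$ of finite capacity and for both $X=G\cup V$ and $X=G\cap V$,

$$\mathbb E\,c(X)\le c(V)+\mathbb E\,r(\partial X\setminus\partial V). \tag{2.1}$$

Random cuts are needed only for the analysis in Section 6. Elsewhere $G$ is deterministic.

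**LEMMA 2.2.** *If $c-r\le c'\le c$, then every minimum cut $G$ for $c'$ is $r$-minimal.*

*Proof.* Submodularity and the minimality of $G$ give $c'(X)\le c'(V)$ for both choices of $X$. Cancelling the common arcs, we get

$$(c-r)(\partial X\setminus\partial V)\le c'(\partial X\setminus\partial V)\le c'(\partial V\setminus\partial X)\le c(\partial V\setminus\partial X),$$

which is (2.1). □

We measure the part of $G$ that protrudes from $V$ by

$$\nu_G(V)=r\big(\partial(G\cup V)\setminus\partial V\big).$$

The arcs counted here are those from $G\setminus V$ to the complement of $G\cup V$. Hence $\nu_G(V)\le r(\partial G)$, and $\nu_G$ is nonincreasing in $V$.

Two operations preserve $r$-minimality.

* *Reversal.* Reverse all arcs, exchange $s$ and $t$, and replace cuts by their complements.
* *Restriction to a band.* Suppose that $A\subseteq G\subseteq A'$ always holds, where $A,A'$ are cuts of finite capacity. Contract $A$ into $s$ and the complement of $A'$ into $t$, and keep only the arcs with an end in $A'\setminus A$. The capacities of all cuts between $A$ and $A'$ change by the same constant.

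## 3. An abstract construction of the band

We first describe a step $V\mapsto V'$ that enlarges a cut. Assume that some cut containing $V$ has finite capacity. A *flow from $V$* is a finite function $0\le f\le c$ that is conserved outside $V\cup\{t\}$ and vanishes on the arcs with head in $V$ or tail $t$. Its value is $f(\partial V)$. The maximum value is the least capacity of a cut containing $V$.

Let $\hat c=c-2r$. Among the maximum flows from $V$, choose one that minimizes the *overload*

$$\sum_e(f_e-\hat c_e)^+. \tag{3.1}$$

This is a minimum cost flow problem: replace $e$ by an arc of capacity $\hat c_e$ and cost $0$, in parallel with an arc of capacity $2r_e$ and cost $1$. We say that there is a *free move* from $x$ to $y$ if some arc $(x,y)$ has $f<\hat c$, or some arc $(y,x)$ has $f>0$. Define

$$V'=\{x:\ t\text{ cannot be reached from }x\text{ by free moves}\}.$$

**LEMMA 3.1.** *Let $V^0$ have least capacity among the cuts containing $V$. Then:*

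(i) *$V'$ is a cut containing $V^0$.*

(ii) *$f\ge\hat c$ on $\partial V'$, and $f=0$ on the arcs entering $V'$.*

(iii) *$f\le\hat c$ on every arc whose tail is outside $V'$.*

*Proof.* The flow saturates $\partial V^0$ and vanishes on the arcs entering $V^0$. So no free move leaves $V^0$, which gives (i). By definition no free move leaves $V'$, which is (ii).

Suppose that an arc $e$ with tail $x\notin V'$ has $f_e>\hat c_e$. Decompose $f$ into cycles and paths from $V$ to $t$. If $e$ lies on one of the cycles, reducing the flow on that cycle lowers (3.1), a contradiction.

Otherwise $e$ lies on one of the paths. Remove a small amount $\delta$ of flow from the part of this path between $x$ and $t$. Send it instead along a simple path of free moves from $x$ to $t$, increasing $f$ on forward moves and decreasing it on backward moves. Both paths avoid $V$, so conservation and the value are preserved. The flow decreases only where it was positive, and increases only where it was below $\hat c$. For small $\delta$ it is therefore feasible, no term of (3.1) increases, and the term of $e$ decreases. This is again a contradiction. □

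Starting from $V_0=\{s\}$, let $V_{j+1}=V_j'$.

**PROPOSITION 3.2.** *For every $j\ge0$,*

$$c(V_{j+1})-2r(\partial V_{j+1})\le\min\{c(X):\ X\text{ a cut},\ X\supseteq V_j\}. \tag{3.2}$$

*Moreover, every $r$-minimal random cut $G$ satisfies*

$$\mathbb E\,\nu_G(V_j)\le2^{-j}\,\mathbb E\,r(\partial G). \tag{3.3}$$

*Proof.* Consider one step $V\mapsto V'$. By Lemma 3.1(ii), the value $c(V^0)$ of the flow equals $f(\partial V')\ge\hat c(\partial V')$. This is (3.2). In particular $c(V')$ is finite, so the next step is defined.

Let $X=G\cup V^0$. Since $X$ is a cut containing $V$, we have $c(V^0)\le f(\partial X)$. The arcs counted in $\nu_G(V')$ belong to $\partial X$ and have their tails outside $V'$. Hence Lemma 3.1(iii) gives

$$c(X)-c(V^0)\ge(c-f)(\partial X)\ge2\nu_G(V').$$

Taking expectations and applying (2.1) to $V^0$, we obtain

$$2\,\mathbb E\,\nu_G(V')\le\mathbb E\,\nu_G(V^0)\le\mathbb E\,\nu_G(V).$$

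Then (3.3) follows by induction. □

The sets $V_j$ do not depend on $G$, so one sequence controls all $r$-minimal cuts at once. The *band construction with $k$ steps* returns $U=V_k$, together with the cut $L$ whose complement is obtained in the same way in the reversed network. If the construction is run inside a band, (3.2) still holds with the original $c$ and $r$, the minimum being taken over the cuts in that band.

**THEOREM 3.3.** *Let the capacities be finite, $0<\varepsilon\le1/4$, $\rho=\sum_ec_e/\min_ec_e$ and $k=\lfloor\log_2\rho\rfloor+1$. The band construction with $r=\varepsilon c$ and $k$ steps uses $2k$ minimum cost flows, and its output has the following properties.*

(i) *If $(1-\varepsilon)c\le c'\le c$, then every minimum cut $G$ for $c'$ satisfies $L\subseteq G\subseteq U$.*

(ii) *Each of $L$ and $U$ is a minimum cut for some capacities between $(1-2\varepsilon)^kc$ and $c$.*

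*Proof.* By reversal it suffices to consider $U$. Let $f_j$ be the flow that produces $V_j$.

(i) By Lemma 2.2 and (3.3), $\nu_G(U)<\varepsilon\min_ec_e$. So no arc goes from $Z=G\setminus U$ to the complement of $G\cup U$. By Lemma 3.1(ii), $f_k$ vanishes on the arcs from $Z$ to $U$. Thus no flow leaves $Z$, and by conservation none enters it. Every free move from $Z$ therefore ends in $Z\cup U$. It follows that $t$ cannot be reached from $Z$, so $Z=\emptyset$.

(ii) Let $q=1-2\varepsilon$. We claim that for $j\ge1$ there is a flow $\varphi_j\le c$ from $s$ to $t$ that vanishes on the arcs entering $V_j$ and satisfies $\varphi_j\ge q^jc$ on $\partial V_j$. For $j=1$ take $f_1$.

Given $\varphi_j$, decompose it into paths and cycles. No cycle meets $\partial V_j$, and each path meets it in exactly one arc $e$. Discard the cycles, truncate each path after $e$, and multiply its weight by $q^jf_{j+1}(e)/\varphi_j(e)\le1$. These paths carry exactly $q^jf_{j+1}$ on $\partial V_j$. Use them on the arcs with tail in $V_j$, and use $q^jf_{j+1}$ on all other arcs. The result is a flow $\varphi_{j+1}$, which has the required properties by Lemma 3.1(ii).

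Finally, let $c^+=\varphi_k$ on $\partial U$ and $c^+=c$ elsewhere. The flow $\varphi_k$ is feasible for $c^+$ and has value $c^+(U)$. Hence $U$ is a minimum cut for $c^+$. □

Since $(1-2\varepsilon)^k\ge1-2k\varepsilon$, this proves (1.2). By [6], a minimum cost flow with $m$ arcs and integer data can be computed deterministically in time $m^{1+o(1)}$ times a polynomial in the bit length. For rational $\varepsilon$ and integer capacities, the whole construction obeys a bound of the same form.

The loss in (ii) has the right order for any method, however slow.

**PROPOSITION 3.4.** *For every $0<\varepsilon\le1/4$ there are networks with arbitrarily large $k$ and the following property. If a cut contains all the cuts $G$ of Theorem 3.3(i), and is minimum for some capacities between $qc$ and $c$, then $q\le(1-\varepsilon/2)^{k/3}$.*

*Proof.* Take a complete binary tree of depth $p\ge1$, directed away from the root, with an arc from $s$ to the root. Give capacity $(2-\varepsilon)^{p-j}$ to each arc entering a vertex of depth $j$. Join each leaf to $t$ by an arc of capacity $1$. Then $2^p\le\rho\le(p+2)2^p<8^p$, so $p\le k\le3p$.

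Let $G$ consist of $s$ and a path from the root to a leaf. Multiply by $1-\varepsilon$ the capacities of the tree arcs leaving $G$. Since $2-\varepsilon=1+(1-\varepsilon)$, we can saturate both the path and $\partial G$, and continue the flow to $t$ by splitting it evenly in each subtree. So $G$ is minimum for these capacities.

The only cut containing all such $G$ is the complement of $\{t\}$, which has capacity $2^p$. Comparing it with $\{s\}$ gives $q2^p\le(2-\varepsilon)^p$. □

## 4. An exact narrow band method for multi-label problems with TV regularization

Let $h$ be a power of two. The *cells of size $h$* are the sets $[a,a+h)\cap\{0,\dots,M\}$ with $a\in\Gamma_h=h\mathbb Z\cap[0,M]$. We assume that, for some integer $K\ge0$, we can query numbers $W^h_x(a)$ such that

$$0\le W_x^h(a)-\min\{W_x(l):\ l\text{ in the cell of }a\}\le K(h-1). \tag{4.1}$$

For arbitrary data we can take the exact minima and $K=0$. These can be tabulated in one pass over the costs. If each $W_x$ is $K$-Lipschitz, we can take $W^h_x(a)=W_x(a)$, and no such pass is needed.

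Let $\mathcal R_h$ be the energy (1.1) on $\Gamma_h^\Omega$ with data $W^h$, so that $\mathcal R_1=\mathcal R$. Its network [9] has a vertex $(x,a)$ for each $a\in\Gamma_h\setminus\{0\}$. We identify $(x,0)$ with $s$ and $(x,\max\Gamma_h+h)$ with $t$. The upward arc from $(x,a)$ to $(x,a+h)$ has capacity $W_x^h(a)$ plus a constant, and the opposite arc has infinite capacity. For $x\sim y$, arcs of capacity $h$ join $(x,a)$ and $(y,a)$ in both directions. The cuts of finite capacity are the sets $\{(x,a):a\le v_x\}$ with $v\in\Gamma_h^\Omega$. Their capacity is $\mathcal R_h(v)$ plus a constant, and we identify them with the labelings $v$.

We set $r=\varepsilon_h:=(8+K)h$ on the upward arcs and $r=0$ elsewhere. The constant above is chosen so that $2r\le c$, which only has to be checked inside the current band. Every cut of finite capacity has $r(\partial V)=n\varepsilon_h$.

**LEMMA 4.1.** *If $u$ minimizes $\mathcal R$, then $\bar u=h\lfloor u/h\rfloor$ is $r$-minimal.*

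*Proof.* Let $w\in\Gamma_h^\Omega$ and $D=\{x:w_x\ne\bar u_x\}$. Let $u'=u$ outside $D$. For $x\in D$, let $u'_x$ minimize $W_x$ in the cell of $w_x$. At most $4|D|$ edges meet $D$. On each of them, rounding $u$ to $\bar u$, or $u'$ to $w$, changes the difference of labels by less than $h$. Together with (4.1), this gives

$$0\le\mathcal R(u')-\mathcal R(u)\le\mathcal R_h(w)-\mathcal R_h(\bar u)+\varepsilon_h|D|.$$

Taking $w=\bar u\wedge v$ and using submodularity, we get

$$\mathcal R_h(\bar u\vee v)-\mathcal R_h(v)\le\mathcal R_h(\bar u)-\mathcal R_h(\bar u\wedge v)\le\varepsilon_h\,\#\{x:\bar u_x>v_x\}=\nu_{\bar u}(v).$$

The other half of (2.1) follows by taking $w=\bar u\vee v$. □

The method is as follows. Let $k=\lfloor\log_2n\rfloor+1$. Start with the largest power of two $h\le M$, and with the band formed by the two cells of size $h$ at each pixel. While $h\ge2$:

1. Run the band construction with $k$ steps for $\mathcal R_h$ inside the current band. Call the resulting labelings $L$ and $U$.
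2. At each pixel $x$, keep the cells with $L_x\le a\le U_x$. Split them into cells of size $h/2$, and replace $h$ by $h/2$.

When $h=1$, return a minimum cut inside the band.

**THEOREM 4.2.** *Assume (4.1). For every instance of (1.1), all bands contain all global minimizers, and the method returns one of them. It solves $O(\log n\log M)$ flow problems, each of size linear in the number of cells of the current band. The total number of cells in all bands is*

$$O\big((1+K)(1+b)\,n\log n\log M\big).$$

*Proof.* Let $u$ be a global minimizer, and suppose that it lies in the band of level $h$. By Lemma 4.1 and (3.3),

$$\#\{x:\bar u_x>U_x\}\le2^{-k}n<1.$$

Thus $\bar u\le U$, and likewise $L\le\bar u$. So $u$ lies in the next band, and correctness follows by induction. The restricted network has size linear in the band because each vertex $(x,a)$ has bounded degree.

By (3.2) and (4.1), and since the grid has at most $2n$ edges,

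$$\mathcal R_h(U)\le\mathcal R_h(\bar u)+2kn\varepsilon_h\le\min\mathcal R+(2+K)nh+2kn\varepsilon_h.$$

Let $U'_x$ minimize $W_x$ in the cell of $U_x$. Then

$$\mathcal R(U')\le\mathcal R_h(U)+2nh\le\min\mathcal R+n\theta_h,\qquad\theta_h=(2k+1)(8+K)h.$$

The same holds for the labeling $L'$ obtained from $L$. Since $U\le U'$ and $L>L'-h$, definition (1.3) gives $\mu(U)-\mu(L)\le b\theta_h+h$. Hence the number of cells in the next band is at most

$$2\sum_x\Big(\frac{U_x-L_x}h+1\Big)\le2n\big(2+(2k+1)(8+K)b\big).$$

There are at most $\log_2M$ such levels. □

For integer data and fixed $K$, the running time is therefore $(n(1+b))^{1+o(1)}$ times a polynomial in $\log M$ and the bit length, counting each query as one operation. The dependence on $n$ and $b$ is optimal up to these lower order factors.

**PROPOSITION 4.3.** *Let $1\le m\le M/2$ be an integer. Consider a randomized algorithm that may query values or interval minima of the $W_x$. Suppose that it finds a minimizer with probability at least $1/2$ on every instance with $6$-Lipschitz data and $b\le m+1$. Then on some such instance it makes at least $n(m/8-1)$ queries in expectation.*

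*Proof.* Color $\Omega$ as a checkerboard. Let $I_x=\{0,\dots,m-1\}$ for black pixels and $I_x=\{m,\dots,2m-1\}$ for white ones. Choose $z_x\in I_x$ uniformly and independently, and set

$$W_x(l)=\operatorname{dist}(l,I_x)-\mathbf 1_{\{l=z_x\}}\pm\deg(x)\,l,$$

with the plus sign for black pixels. These functions are $6$-Lipschitz, and

$$\mathcal R(u)=\sum_x\big(\operatorname{dist}(u_x,I_x)-\mathbf 1_{\{u_x=z_x\}}\big)+2\sum_{x\sim y,\ x\text{ black}}(u_x-u_y)^+.$$

So $z$ is the unique minimizer, and $\omega(\theta)\le m-1+2\theta$. Hence $b\le m+1$. Since $\deg(x)\ge2$, each $W_x$ is monotone in a known direction. An interval minimum is thus the value at a known endpoint, and a query at $(x,l)$ reveals only whether $l=z_x$.

Let $Q$ be the expected number of queries, and append $n$ queries at the output labels. As long as $z_x$ has not been hit and fewer than $m/2$ labels of $I_x$ have been queried, a query at $x$ hits it with conditional probability at most $2/m$. The expected number of pixels receiving at least $m/2$ queries is at most $2(Q+n)/m$. So the expected number of labels $z_x$ that are hit is at most $4(Q+n)/m$. This number is at least $n/2$, which proves the bound. □

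## 5. The ambiguity of perturbed data

The ambiguity can be of order $M$, for instance when $W=0$. We show that noise removes this degeneracy.

**THEOREM 5.1.** *Let the $W_x$ be arbitrary and $\sigma>0$. Let $b$ be the ambiguity for the data $W_x(l)-\eta_xl$.*

(i) *If all $\eta_x$ equal one number chosen uniformly in $[-\sigma,\sigma]$, then $\mathbb Eb\le C\sqrt{M/\sigma}$, where $C$ is an absolute constant.*

(ii) *If the $\eta_x$ are independent centered Gaussian variables of variance $\sigma^2$, then $\mathbb Eb\le CM^{1-\gamma}$, where $C$ and $\gamma>0$ depend only on $\sigma$.*

The exponent that we obtain in (ii) is very small for weak noise, and we do not claim that it is optimal.

We need some preparation for (ii). We use the following result of Topkis [19]. A submodular function $F$ on a finite product of chains has a largest minimizer. If the functions $p_x$ are nondecreasing, the largest minimizer of $F(u)-\sum_xp_x(u_x)$ dominates that of $F$.

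For a square $\Lambda\subset\mathbb Z^2$, consider the perturbed energy (1.1) on $\Lambda$. Add a term $\mp u_x$ for each lattice edge from $x\in\Lambda$ to the outside, and let $u^\pm_\Lambda$ be the largest minimizer. An edge to a fixed outside label, or a missing edge, contributes a function of $u_x$ with slopes in $[-1,1]$. Hence the largest minimizer on any square containing $\Lambda$, with or without such boundary terms, lies between $u^-_\Lambda$ and $u^+_\Lambda$ on $\Lambda$. For $\Lambda$ of side $R$, define

$$m(R)=\sup_W\frac1{MR^2}\,\mathbb E\sum_{x\in\Lambda}(u^+_\Lambda-u^-_\Lambda)_x\le1.$$

The next lemma extends the power law of [1] to many labels and arbitrary data. For the homogeneous Ising model, exponential decay is known [7].

**LEMMA 5.2.** *Under the assumptions of (ii), there are an integer $q\ge2$ and a number $p\in(0,1)$, depending only on $\sigma$, such that $m(3qR)\le(1-p/18)\,m(R)$ for all $R\ge1$.*

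*Proof.* Let $p$ be the probability that a standard Gaussian variable exceeds $8/\sigma$ in absolute value. Choose $q$ so that $\kappa=(1-q^{-2})^{-1/2}$ satisfies $\kappa(1-p)\le1-p/2$.

Let $\ell=qR$, let $\Lambda$ have side $3\ell$, and let $Q$ be its central square of side $\ell$. Tile $\Lambda$ by squares of side $R$. Let $D_x=(u^+_T-u^-_T)_x$, where $T$ is the tile containing $x$. Write $\eta=\eta'+\tau\mathbf 1_Q$, where $\tau$ is the mean of $\eta$ on $Q$. Then $\tau$ has variance $\sigma^2/\ell^2$ and is independent of $\eta'$. Put

$$Y=\sum_{x\in Q}(u^+_\Lambda-u^-_\Lambda)_x,\qquad\bar Y(\tau)=\mathbb E[Y\mid\tau],\qquad A=\kappa\ell^2M\,m(R).$$

We first bound $\bar Y$ pointwise. Given $\tau$, the noise on a tile of $Q$ is Gaussian with mean $\tau$. Its variance is $\sigma^2(1-q^{-2})$ in one direction and $\sigma^2$ in the orthogonal ones. Its density is therefore at most $\kappa$ times that of independent variables with mean $\tau$ and variance $\sigma^2$. The mean can be absorbed into $W$. Since $Y\le\sum_{x\in Q}D_x$, we get $0\le\bar Y\le A$.

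We next bound its integral. Fix $\eta'$, and let $e^\pm(\tau)$ be the minimum values attained by $u_\Lambda^\pm$. These are piecewise linear functions with slopes $-\sum_{x\in Q}(u^\pm_\Lambda)_x$. So for $\tau_1<\tau_2$,

$$\int_{\tau_1}^{\tau_2}Y\,d\tau=e^+(\tau_1)+e^-(\tau_2)-e^+(\tau_2)-e^-(\tau_1).$$

For $0\le j<\ell$, let $Q_j$ be $Q$ enlarged by $j$ layers. Exchange $u^+_\Lambda(\tau_2)$ and $u^-_\Lambda(\tau_1)$ inside $Q_j$. This gives competitors for $e^+(\tau_1)$ and $e^-(\tau_2)$. The sum of the two energies changes only on the edges from $x\in Q_j$ to $y\notin Q_j$. On such an edge it increases by at most $2D_y$, because the two labelings differ at $y$ by at most $D_y$, which does not depend on $\tau$. Each $y$ occurs for at most one edge and one $j$. Averaging over $j$ gives $\int_{\mathbb R}Y\,d\tau\le\frac2\ell\sum_{y\in\Lambda\setminus Q}D_y$. Hence

$$\int_{\mathbb R}\bar Y\,d\tau\le16\,\ell M\,m(R)\le16A/\ell.$$

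The density of $\tau$ is symmetric and decreasing in $|\tau|$, so the two bounds imply

$$\mathbb EY\le A\,\mathbb P(|\tau|\le8/\ell)=A(1-p)\le(1-p/2)\,\ell^2M\,m(R).$$

The pixels of $\Lambda\setminus Q$ contribute at most $8\ell^2M\,m(R)$. Dividing the total by $9\ell^2M$ proves the lemma. □

*Proof of Theorem 5.1.* Let $\mathcal R$ be the perturbed energy, and let $u^\delta$ be the largest minimizer of $\mathcal R-\delta n\mu$. Let $\delta>0$. Comparing a labeling $v$ of excess at most $n\theta$ with $u^\delta$ gives $\mu(v)\le\mu(u^\delta)+\theta/\delta$. The comparison with $u^{-\delta}$ gives the corresponding lower bound. Thus

$$\mathbb E\,\omega(\theta)\le\Delta(\delta)+2\theta/\delta,\qquad\Delta(\delta)=\mathbb E\big[\mu(u^\delta)-\mu(u^{-\delta})\big]. \tag{5.1}$$

Since $\omega$ is nondecreasing, we also have

$$b\le\sum_{j\ge0}2^{-j}\omega(2^{j+1}). \tag{5.2}$$

In case (i), the mean label of the largest minimizer is a nondecreasing function of the common value of $\eta$, with values in $[0,M]$. Integrating its increments gives $\Delta(\delta)\le\delta M/\sigma$. Optimizing (5.1) gives $\mathbb E\,\omega(\theta)\le2\sqrt{2M\theta/\sigma}$, and (5.2) proves (i).

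In case (ii), Lemma 5.2 gives $m(R)\le R^{-\gamma_0}$ whenever $R$ is a power of $3q$, with $\gamma_0=\gamma_0(\sigma)\in(0,1)$. Shifting the noise by $\delta$ on a square of side $R$ changes its law by at most $\delta R/(2\sigma)$ in total variation distance. Let $\delta\le1$. If $N\le\delta^{-1/2}$, applying this to $\Omega$ gives $\Delta(\delta)\le M\delta^{1/2}/\sigma$. Otherwise let $R$ be the largest power of $3q$ not exceeding $\delta^{-1/4}$. Disjoint squares of side $R$ cover all but a fraction $2R/N$ of $\Omega$, so

$$\Delta(\delta)\le M\big(R^{-\gamma_0}+\delta R/\sigma+2R/N\big).$$

In both cases $\Delta(\delta)\le CM\delta^{\gamma_0/4}$. For $\theta\le M$, the choice $\delta=\sqrt{\theta/M}$ in (5.1) gives $\mathbb E\,\omega(\theta)\le CM(\theta/M)^\gamma$ with $\gamma=\gamma_0/8$. For $\theta>M$ the same bound holds because $\omega\le M$. Now (5.2) proves (ii). □

## 6. Exact banded graph cuts for segmentation

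We finally coarsen space instead of the labels. Let $d\ge2$, let $N\ge2$ be a power of two, and let $\Omega=\{0,\dots,N-1\}^d$, with arcs in both directions between nearest neighbors. Consider

$$\mathcal P(S)=\sum_{e\in\partial S}g(e)+\frac1N\sum_{x\in S}w(x),\qquad S\subseteq\Omega. \tag{6.1}$$

Up to the factor $N^{d-1}$, this discretizes a weighted anisotropic perimeter plus a region term on the unit cube. We assume that

$$1\le g\le K,\qquad|w|\le K,\qquad|g(e)-g(e')|\le K/N\ \text{ if $e'$ is a unit translate of $e$}. \tag{6.2}$$

No regularity is required of $w$. We assume access to its sums over dyadic blocks, which can be tabulated in one pass. The ambiguity $b$ is defined as in (1.3), with $\mathcal P/N^{d-2}$ in place of $\mathcal R/n$ and $|S|/N^{d-1}$ in place of $\mu$. Constants in this section depend only on $d$ and $K$.

Partition $\Omega$ into blocks of side $h$, a power of two. The coarse network has one vertex for each block. For each ordered pair of adjacent blocks, choose a grid arc $e_{BB'}$ from $B$ to $B'$. Set

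$$c(B,B')=h^{d-1}g(e_{BB'}),\qquad c(B,t)=\frac1N\sum_{x\in B}\Big(K+\frac{w(x)}2\Big),\qquad c(s,B)=\frac1N\sum_{x\in B}\Big(K-\frac{w(x)}2\Big).$$

We identify coarse cuts with unions of blocks. For $S\subseteq\Omega$, define a random coarse cut $\bar S$ as follows. Choose one offset uniformly in $\{0,\dots,h-1\}^d$, and put a block in $\bar S$ if its voxel with that offset belongs to $S$.

**LEMMA 6.1.** *Let $\alpha=(d+2)Kh/N\le1/16$. If $V$ is a union of blocks and $V\subseteq X\subseteq\Omega$, then*

$$\mathcal P(X)-\mathcal P(V)\ge(1-2\alpha)\,\mathbb E\,c(\partial\bar X\setminus\partial V)-(1+2\alpha)\,\mathbb E\,c(\partial V\setminus\partial\bar X), \tag{6.3}$$

*where the boundaries on the right are taken in the coarse network. If $S$ minimizes $\mathcal P$, then $\bar S$ is $r$-minimal for $r=4\alpha c$.*

*Proof.* We first move the oscillation of $w$ into the boundary term. Let $w^{(i)}$ be the average of $w$ over the first $i$ coordinates within each block, so that $w^{(0)}=w$ and $w^{(d)}$ is constant on blocks. On an arc from $x$ in the positive direction $i$, let $z$ be the sum of $(w^{(i-1)}-w^{(i)})/N$ along that line, from the start of the block up to and including $x$. On the opposite arc let $z$ have the opposite sign.

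Then $z$ vanishes on the arcs between blocks, and its sum over the arcs leaving $x$ is $(w-w^{(d)})(x)/N$. So (6.1) is unchanged if we replace $w$ by $w^{(d)}$ and $g$ by $\tilde g=g+z>0$. Along an oriented line, $\tilde g$ changes by at most $3K/N$ per step. Consequently $|\tilde g(e)-g(e_{BB'})|\le\alpha$ for every arc $e$ in $B\cup B'$ with the direction of $e_{BB'}$.

After this replacement, the region term of $\mathcal P(X)-\mathcal P(V)$ equals the contribution of the arcs at $s$ and $t$ to $\mathbb E\,c(\bar X)-c(V)$. It remains to prove (6.3) for the boundary terms.

Consider all straight directed grid paths with $h$ arcs, each with weight $1/h$. Such a path joins voxels with the same offset in adjacent blocks $B,B'$. Every grid arc lies on at most $h$ of these paths, and an arc between blocks lies on exactly $h$. Counting $\tilde g$ along the weighted paths therefore gives at most $\tilde g(\partial X)$ for $X$, and exactly $\tilde g(\partial V)$ for $V$. Fix $(B,B')$ and write $g_0=g(e_{BB'})\ge1$. A path contributes $g_0/h$ to $\mathbb E\,c(\bar X)$ if it starts in $X$ and ends outside $X$, and nothing otherwise. There are three cases.

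* If $B,B'\subseteq V$, all contributions vanish.
* If $B\not\subseteq V$, the paths contain no arc leaving $V$. A path that starts in $X$ and ends outside it contains an arc of $\partial X$, so it counts at least $(1-\alpha)g_0/h$. This accounts for the first term of (6.3).
* If $B\subseteq V$ and $B'\not\subseteq V$, consider one line crossing their common face. Let $x_0$ be its last voxel in $B$, and let $x_1,\dots,x_h$ be its voxels in $B'$. The $h$ paths on this line count $\tilde g(x_0,x_1)$ for $V$. Suppose that $m$ of the voxels $x_1,\dots,x_h$ lie in $X$, so that the line contributes $mg_0/h$ to $\mathbb E\,c(\partial V\setminus\partial\bar X)$. Each of the $h-m$ paths ending outside $X$ contains the first arc $(x_j,x_{j+1})$ that leaves $X$, and $j\le m$. Thus the count for $X$ minus the count for $V$ is at least
$$-\frac mh\,\tilde g(x_0,x_1)-\frac{3Km}N\ge-(1+2\alpha)\frac{mg_0}h.$$

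Summing proves (6.3).

Now let $S$ be a minimizer and $X=S\cup V$. Then $\bar X=\bar S\cup V$, and $\mathcal P(X)\le\mathcal P(V)$ by submodularity. So (6.3) gives

$$\mathbb E\,c(\partial V\setminus\partial\bar X)\ge(1-4\alpha)\,\mathbb E\,c(\partial\bar X\setminus\partial V),$$

which is (2.1) for unions. Taking complements reverses $g$, changes the sign of $w$ and reverses the coarse network. This gives (2.1) for intersections. □

Let $k=\lfloor\log_2((4d+4)N^{d+1})\rfloor+1$. Start with all blocks of the largest side $h$ for which $\varepsilon=4\alpha$ satisfies $\varepsilon k\le1/4$. If there is no such $h\ge2$, then $N$ is bounded and we start at $h=1$. While $h\ge2$, run the band construction inside the current band with $r=\varepsilon c$ and $k$ steps. Then take $L$ and $U$ as the limits of the new band and halve $h$. When $h=1$, minimize $\mathcal P$ inside the band.

**THEOREM 6.2.** *Assume (6.2). The method returns a global minimizer of (6.1). It solves $O(\log^2N)$ flow problems, each of size linear in the current band, and the bands contain in total*

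$$O\big(b\,N^{d-1}\log N+\log^dN\big)$$

*blocks. If a constant chosen uniformly in $[-1,1]$ is added to $w$, the expected total is $O(N^{d-1/2}\log N)$.*

*Proof.* Let $S$ be a minimizer lying in the current band. Then $G=\bar S$ also lies in it, and $G$ is $r$-minimal by Lemma 6.1. The sum of all coarse capacities is at most $(2d+2)KN^d$, so (3.3) gives $\mathbb E\,\nu_G(U)<\varepsilon K/(2N)$.

If a voxel of $S$ lay outside $U$, its block $B$ would belong to $G\setminus U$ with probability at least $h^{-d}$. Since $c(B,t)\ge Kh^d/(2N)$, this would contradict the last estimate. Thus $S\subseteq U$, and likewise $L\subseteq S$. Correctness follows by induction.

Let $c_0\le2KN^{d-1}$ be the capacity of the coarse cut $\{s\}$. Note that $0\le\min\mathcal P+c_0\le c_0$. Inequality (6.3) with $V=\emptyset$ and $X=S$ gives

$$(1-2\alpha)\,\mathbb E\,c(G)\le\min\mathcal P+(1+2\alpha)c_0.$$

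By (3.2), $c(U)\le(1-2\varepsilon)^{-k}\,\mathbb E\,c(G)$. By (6.2), $\mathcal P(U)+c_0\le(1+\alpha)c(U)$. Combining these estimates and using $\varepsilon k\le1/4$, we obtain

$$\mathcal P(U)\le\min\mathcal P+C\varepsilon kc_0\le\min\mathcal P+C'h\,N^{d-2}\log N.$$

The same bound holds for $L$. By the definition of $b$, $|U\setminus L|=|U|-|L|\le C'bhN^{d-1}\log N$. The next band therefore has $O(b(N/h)^{d-1}\log N)$ blocks. These bounds form a geometric series, and the initial band has $O(\log^dN)$ blocks.

For the last assertion, run the method with $K+1$ in place of $K$. The proof of Theorem 5.1(i), with $N$ in place of $M$, gives $\mathbb Eb=O(\sqrt N)$. □
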